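# What Accurate and Independent Loss Estimates Are Worth: Tight Regret Bounds for Estimate-Based Audits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The audit mechanism of Blocki, Christin, Datta and Sinha learns from estimated losses. They state that its regret over $T$ rounds and $N$ actions is $O(\sqrt{T\ln(N/\epsilon)})$ with probability $1-\epsilon$ whenever each action's estimation errors have mean zero and are independent across rounds. We determine what these two properties guarantee. Suppose that losses and estimates lie in $[0,1]$, that losses may be correlated with errors, and that $\epsilon$ is below an absolute constant. With all actions available, the optimal regret of a mechanism that sees only the estimates is**

$$\Theta\Big(\min\Big\{T,\ \sqrt{T\ln N}\,\big(\sqrt{\ln(N/\epsilon)}+\ln T\big)\Big\}\Big).$$

**For $N\ge4T^2$, this rate remains optimal when the defender also sees her own loss and budgets fixed in advance restrict her actions. It is attained by multiplicative weights with partial rollbacks at dyadic time scales. Even for deterministic losses, no estimate-only mechanism achieves the stated bound, and for $N=T$ the original mechanism can have regret $\Omega(T^{3/4}/\ln^{1/4}T)$ with constant probability. Estimators that are unbiased conditionally on the whole past are not affected.**

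## I. Introduction

An auditor who inspects only some accesses to patient records cannot observe what other inspection plans would have cost. Blocki et al. [1] address this by estimating the loss of every plan and passing the estimates to a multiplicative weights algorithm, called RMA. They ask two things of the estimator. *Accuracy* says that each error has mean zero. *Independence* says that the errors for any one plan are independent across rounds. Their main theorem states that every bounded estimator with these properties gives regret of the same order as perfect information.

This interface is attractive because it separates the design of estimators from the design of learning algorithms, and because it can be verified one plan at a time. It is also weaker than the usual assumption in online learning, that errors have mean zero given everything that happened before. It says nothing about how the errors of one plan relate to those of another, or to the losses.

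We find the best guarantee that this interface supports. Our first contribution is a set of **lower bounds** showing that the two properties do not give the perfect-information rate. Our second is an **audit mechanism** that matches the strongest of these bounds up to a constant factor.

### A. Overview of Results

Throughout, regret is summed over rounds, and the failure probability $\epsilon$ is at most a small absolute constant.

*The limit of RMA:* With $N=T$ actions and deterministic losses, an estimator that reuses one table of random signs gives RMA regret $\Omega(T^{3/4}/\ln^{1/4}T)$ with constant probability. No fixed learning rate improves the worst case beyond order $T^{2/3}$ (Theorem 3). Thus Theorem 1 of [1] needs a stronger hypothesis than the one stated.

*The limit for deterministic losses:* Every mechanism that sees only estimates can be forced to have regret $\Omega(\min\{T,\sqrt{T\ln N\ln(1/\epsilon)}\})$ with probability greater than $\epsilon$ (Theorem 2). The two logarithms are multiplied, whereas in [1] they are added.

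*The optimal rate:* If losses may be correlated with errors, $\ln(1/\epsilon)$ becomes $\ln(N/\epsilon)$, and a term $\sqrt{T\ln N}\ln T$ appears (Theorem 1). That term is needed even for two actions and mutually independent errors. For $N\ge4T^2$, these lower bounds also hold against a defender who sees her own loss, using an adversary who reacts to her past actions.

*Audit mechanism:* Our mechanism attains the optimal rate in amortized time $O(N)$ per round. It needs only the estimates if all actions are available. Given its own realized losses, it also handles availability constraints fixed in advance.

Section II gives the model. Section III states the mechanism and the theorems, and Section IV discusses their scope. Section V constructs the hard estimators, and Section VI outlines the proofs, which are completed in the appendices. Sections VII and VIII cover related work and open questions.

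## II. Model

We describe the audit game at the level of losses and estimates, which is the level at which Theorem 1 of [1] is proved. We assume $N,T\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Action space:** The defender has $N$ actions. Budgets and workloads determine a nonempty set $\mathsf{AWAKE}^t$ of actions available in round $t$. These sets are fixed in advance and revealed one round at a time. We let $I_s(t)$ indicate that $s\in\mathsf{AWAKE}^t$. In our lower bounds all actions are always available.

**Round of play:** An *instance* comprises the adversary and the estimator, and has private randomness. In round $t$ it fixes losses $L^t\in[0,1]^N$, which may depend on the defender's earlier actions. Without seeing them, the defender chooses a distribution $p^t$ on $\mathsf{AWAKE}^t$ and draws $s^t\sim p^t$ with fresh coins. She then receives estimates $\tilde L^t\in[0,1]^N$.

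**Feedback:** An *estimate-only* mechanism, such as RMA, receives nothing else. An *informed* mechanism also receives $L^t(s^t)$.

**Estimator properties:** Let $X_s^t=\tilde L^t(s)-L^t(s)$. An instance is *admissible* if it has the two properties of [1, Section V] against every mechanism:

1. **Accuracy:** $E[X^t_s]=0$ for all $s$ and $t$.
2. **Independence:** for each $s$, the variables $X_s^1,\dots,X_s^T$ are independent.

**Regret:** As in [1], each action is compared with the mechanism on the rounds in which it is available:

$$\mathbf{Regret}=\max_s\sum_{t=1}^T I_s(t)\big(\langle p^t,L^t\rangle-L^t(s)\big).$$

## III. Audit Mechanism and Property

### A. Audit Mechanism

Errors can hurt a learner whose weights move in step with them. Our Rollback Audit mechanism (RBA) therefore undoes a small part of its recent movement at regular intervals. This produces a negative term in the regret bound, which pays for the movement.

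We may assume $T\ge\log_2N$, since otherwise the upper bound below is trivial. Let $J$ be the largest integer with $2^J\le T/\log_2N$. For $0\le j\le J$, a *block of level $j$* is a set of rounds $\{(i-1)2^j+1,\dots,i2^j\}$. For $0\le j,k\le J$, define

$$\Lambda=\ln\frac{8NT^2}{\epsilon},\qquad A_{jk}=2\sqrt{2^{\max(j,k)}+2^{\min(j,k)}\Lambda},$$

$$\lambda_j=\sum_{k=0}^JA_{jk},\qquad\lambda=\sum_{j=0}^J\lambda_j,\qquad\eta=\frac1{2\lambda},\qquad\alpha_j=\eta\lambda_j .$$

**Algorithm 1** RBA

- **Initialize:** Let $q$ be the uniform distribution. In each round $t$, do the following.
- **Select move:** Set $q^t=q$. For each block $I$ that starts at $t$, store $a_I=q^t$. Let $p^t$ be $q^t$ conditioned on $\mathsf{AWAKE}^t$, and draw $s^t\sim p^t$.
- **Complete the estimates:** For each unavailable $s$, replace $\tilde L^t(s)$ by $L^t(s^t)$.
- **Update weights:** Multiply each $q(s)$ by $e^{-\eta\tilde L^t(s)}$ and normalize.
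- **Roll back:** For $j=0,\dots,J-1$ in order, if a level-$j$ block $I$ ends at $t$, replace each $q(s)$ by $q(s)^{1-\alpha_j}a_I(s)^{\alpha_j}$ and normalize.

There are fewer than $2T$ rollbacks in total, so the amortized time per round is $O(N)$.

### B. Property

Set

$$\rho=\min\Big\{T,\ \sqrt{T\ln N}\,\big(\sqrt{\ln(N/\epsilon)}+\ln T\big)\Big\}.$$

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) On every admissible instance, RBA satisfies $\Pr[\mathbf{Regret}>C\rho]\le\epsilon$. It is an informed mechanism, and is estimate-only when all actions are always available.*

*(b) For every estimate-only mechanism, some admissible instance has $\Pr[\mathbf{Regret}\ge c\rho]>\epsilon$. If $N\ge4T^2$, the same holds for every informed mechanism.*

The instances in part (b) correlate losses with errors. In the next two theorems the adversary knows nothing about the errors.

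**Theorem 2.** *Let $0<\epsilon\le\epsilon_0$. For every estimate-only mechanism, there is an admissible instance with deterministic losses on which*

$$\Pr\Big[\mathbf{Regret}\ge c\min\big\{T,\sqrt{T\ln N\,\ln(1/\epsilon)}\big\}\Big]>\epsilon .$$

*If $N\ge4T^2$, the same holds for every informed mechanism, with losses that are a deterministic function of the defender's earlier actions.*

**Theorem 3.** *Let $N=T$ be sufficiently large, and run RMA with its prescribed parameter $\gamma=1-\sqrt{2\ln N/T}$. On some admissible instance with deterministic losses, its regret is at least $cT^{3/4}/\ln^{1/4}T$ with probability at least $3/32$. For any other fixed $\gamma\in(0,1)$, the same holds with the bound $cT^{2/3}$.*

**Remark 1.** *The bound stated in [1] is $O(\sqrt{T\ln(N/\epsilon)})$. For $\epsilon=1/N$ and $T\ge\ln^2N$, Theorem 2 exceeds it by a factor of order $\sqrt{\ln N}$. For fixed $N$ and $\epsilon$, Theorem 1(b) exceeds it by a factor of order $\ln T$.*

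## IV. Discussion

The step of [1] that needs a stronger hypothesis is Claim 3, which treats the variables $\langle p^t,X^t\rangle$ as independent and centered. The distribution $p^t$ depends on the earlier estimates of all actions, and Independence allows those estimates to predict $X^t_s$. If $X^t$ has mean zero conditionally on the whole past, these variables are martingale differences, and Azuma's inequality repairs the claim. Our results therefore do not count against a bounded estimator that draws a fresh unbiased sample in every round.

They do show that fresh and secret randomness is a security requirement in its own right. In Theorem 3 the estimator merely reuses random bits across actions. In the $\ln T$ lower bound the errors are independent fair signs, so no test of the errors alone could detect a problem, but the adversary knows them in advance.

Our hard instances are tables of losses and estimates, and we do not claim that they arise from the linear loss in the hospital example of [1]. We have also not optimized constants.

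## V. Estimating Losses

We now construct three admissible families of instances. Their errors lie in $[-1/4,1/4]$ and are drawn before play begins.

To *retire* an action means to set its loss to $3/4$ from then on, leaving its errors unchanged. This preserves admissibility and keeps the estimates in $[0,1]$. In the second and third constructions, when the mechanism is informed, we retire each action immediately after it is first played.

**A reused table:** Let $n\ge1$ and $M=\lfloor T/(3n)\rfloor\le N$. Play begins with $M$ cycles, each consisting of three phases of $n$ rounds. In the phases of cycle $i$, action $i$ has losses $0$, $1/2$ and $1$ respectively. All other losses are $1/2$.

Draw independent fair signs $\xi_1,\dots,\xi_n$ once. In round $u$ of the middle phase of cycle $i$, action $i$ has error $-\xi_u/8$. All other errors are zero. No action uses a sign twice, so the instance is admissible.

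**Lemma 1.** *Let $N=T$ and $n=\lceil8\ln T/\ln(1/\gamma)\rceil$. If $M\ge3$, then RMA has regret at least $T/(288\sqrt n)$ with probability at least $3/32$.*

**Hidden elimination:** Independence lets an action have a long run of biased errors with small probability. We make these runs occur on a single rare event, at different times for different actions.

Let $\epsilon\le1/256$. Set $r=1$ for an estimate-only mechanism and $r=2T$ for an informed one. Take positive integers $G$ and $m\le T$ with $Gr2^m\le N$, and put

$$n=\lfloor T/m\rfloor,\qquad\delta=\frac{16\epsilon}G,\qquad\beta=\min\Big\{\frac12,\sqrt{\frac{\ln(1/\delta)}n}\Big\}.$$

Form $G$ groups of $r2^m$ actions. Any remaining actions have zero errors and are retired at the start. There are $m$ phases of $n$ rounds. In each phase, a *schedule* marks half of the living members of each group as *dying*; they are dead in later phases. Thus $r$ members of each group survive.

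Let $P_0$ and $P_1$ be the product distributions on $\{\pm1\}^n$ with coordinate means $0$ and $\beta$. Call $y$ *high* if its coordinate sum is nonnegative. For high $y$,

$$P_1(y)/P_0(y)\ge(1-\beta^2)^{n/2}\ge e^{-\beta^2n}\ge\delta .$$

Hence there is a distribution $Q$ with

$$P_1=\delta P_0\mathbf 1_{\rm high}+(1-\delta P_0({\rm high}))\,Q.\tag{1}$$

Independently draw $y_1,\dots,y_m\sim P_0$, a uniform group $g^*$, an event $\mathcal E$ of probability $16\epsilon$, and $z_s\sim Q$ for each action. Phase $i$ is as follows.

| Status of $s$ | Loss per round | Errors over the phase |
|---|---|---|
| living, not dying | $1/2$ | $y_i/8$ |
| dying | $1/2+\beta/8$ | $(y'_s-\beta\mathbf 1)/8$ |
| dead | $3/4$ | $0$ |

Here $y'_s=y_i$ if $\mathcal E$ holds, $s\in g^*$ and $y_i$ is high. Otherwise $y'_s=z_s$. After round $mn$, errors are zero and unretired actions have loss $1/2$. Finally, all actions outside $g^*$ are retired at the start.

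Fix any schedule. By (1), an action dying in phase $i$ has $y_s'\sim P_1$, independently of $y_1,\dots,y_{i-1}$. The instance is therefore admissible.

**Lemma 2.** *For every mechanism there is a schedule under which, with probability greater than $\epsilon$,*

$$\mathbf{Regret}\ge\tfrac1{256}\min\Big\{T/2,\ \sqrt{Tm\ln(G/\epsilon)/2}\Big\}.$$

**Predictable signs:** Define a $T\times T$ matrix by $K_{tu}=1/(4(t-u))$ for $t\ne u$ and $K_{tt}=0$. Hilbert's inequality [3] states that the matrix with off-diagonal entries $1/(t-u)$ and zero diagonal has operator norm at most $\pi$. So $I-KK^{\mathsf T}$ is positive definite.

Independently for each action, draw independent Gaussian vectors $W\sim\mathcal N(0,I)$ and $U\sim\mathcal N(0,I-KK^{\mathsf T})$. Set

$$Z=KW+U,\qquad\xi_t=\operatorname{sign}(Z_t),\qquad Y_t=E[\xi_t\mid W_1,\dots,W_{t-1}].$$

The action's estimate in round $t$ is $1/2-Y_t/4$. Its loss is $1/2-g_t/4$, where $g_t=Y_t-\xi_t$, so its error is $-\xi_t/4$. Since $Z\sim\mathcal N(0,I)$, all $NT$ errors are mutually independent and uniform on $\{\pm1/4\}$.

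The estimates give no advantage in predicting the mean of $g_t$. However, $Y$ involves only the lower triangle of $K$, whose row sums grow logarithmically. This makes $\sum_tg_t$ fluctuate on the scale $\sqrt T\ln T$.

**Lemma 3.** *Let $T$ exceed an absolute constant $T_0$. On this instance, possibly with some actions retired at the start, every estimate-only mechanism has regret at least $c\min\{T,\sqrt{T\ln N}\ln T\}$ with probability at least $c$. If $N\ge4T^2$, so does every informed mechanism.*

## VI. Proof Outline

The lower bounds follow from Lemmas 1–3 by choosing parameters. For the upper bound, we bound the estimated regret with a negative term that measures the movement of $q^t$. We then show that this term covers the effect of the errors.

In this section all actions are available; Appendix E removes that assumption. Append rounds with zero losses and errors until the horizon is a multiple of $2^J$. There are then at most $2T$ rounds and at most $3\log_2N$ blocks of level $J$.

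For a block $I$ of level $J$, let $d_I=\sqrt{a_I}$, with roots taken coordinatewise. For any other block let $d_I=\sqrt{a_I}-\sqrt{a_{I^+}}$, where $I^+$ is the block one level up that contains $I$. Then

$$\sqrt{q^t}=\sum_{I\ni t}d_I.\tag{2}$$

Define the *movement* at level $j$ by $D_j=\sum_{I\text{ of level }j}\|d_I\|_2^2$. In particular, $D_J$ is the number of level-$J$ blocks.

**Lemma 4.** *For every sequence of estimates and every $s$,*

$$\sum_t\big(\langle q^t,\tilde L^t\rangle-\tilde L^t(s)\big)\le4\lambda\ln N+\frac T{8\lambda}-\sum_{j<J}\lambda_jD_j .$$

Write $X_s(I)=\sum_{t\in I}X_s^t$. Call the errors *regular* if, for every $s$, all $j\le k\le J$, and every level-$k$ block $B$,

$$\sum_{I\subseteq B,\ I\text{ of level }j}X_s(I)^2\le A_{jk}^2.\tag{3}$$

**Lemma 5.** *On an admissible instance, the errors are regular with probability at least $1-\epsilon/2$.*

**Lemma 6.** *If the errors are regular, then $\big|\sum_t\langle q^t,X^t\rangle\big|\le\sum_{j\le J}\lambda_jD_j$.*

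Lemmas 4 and 6 are deterministic, and (3) concerns one action at a time. This is why the analysis tolerates any dependence between actions, or between losses and errors.

## VII. Related Work

### A. Auditing in Computer Security

The model, the estimator properties and RMA are due to Blocki et al. [1], which is the closest prior work. Subsequent papers study games with bounded memory [5], punishment of rational auditees [6], and audits of strategically reporting agents [7]. Their subject is the interaction with the adversary, while ours is the guarantee supplied by the estimator.

### B. Regret Minimization

*1) Imperfect estimates:* With exact losses the optimal regret is of order $\sqrt{T\ln N}$ [2]. Resler and Mansour [8] obtain the same order for fresh binary noise at a fixed rate below $1/2$. Kocák, Neu and Valko [9] treat noisy side observations. Both use noise that is drawn afresh in each round. Amir et al. [10] allow adversarial corruption of stochastic losses, with bounds that depend on the total corruption. Our total absolute error can be linear in $T$. We know of no earlier tight bound under Accuracy and Independence alone.

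*2) Algorithmic techniques:* RBA builds on multiplicative weights [11]. Moving toward an earlier iterate appears in mixing past posteriors [12], the Lookahead optimizer [13], and stabilized mirror descent [14]. We use it at many scales to obtain the negative terms in Lemma 4. Charging unavailable actions the learner's loss is a standard reduction; see [15].

*3) Lower bound techniques:* Halving the candidates over logarithmically many phases is used by Ben-David, Pál and Shalev-Shwartz [16]. Our coupling lets one rare event conceal the halving in a constant fraction of the phases. The logarithmic growth of triangular truncation is classical [17]. The dyadic maximal inequality of Peligrad and Utev [18] suggested that a single factor $\ln T$ should suffice.

## VIII. Conclusion and Future Work

For estimate-only mechanisms with all actions available, and for informed mechanisms with $N\ge4T^2$, Accuracy and Independence support regret of order exactly $\rho$ when $\epsilon\le\epsilon_0$.

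Two questions remain. For deterministic losses, Theorems 1(a) and 2 match when $\ln(1/\epsilon)\ge\max\{\ln N,\ln^2T\}$, and we do not know the optimal rate for all larger $\epsilon$. We also have not determined the rate for informed mechanisms when $N<4T^2$.

## Appendix

Appendices A–C analyze the three constructions, Appendix D analyzes RBA, and Appendix E proves the theorems.

### A. A Reused Table

*Proof of Lemma 1:* Put $\nu=\ln(1/\gamma)$. With all actions available, the common factor in the update of RMA cancels, leaving $p^t_s\propto\exp(-\nu\sum_{u<t}\tilde L^u(s))$. Let $S=\sum_u\xi_u$.

Every action has total loss $T/2$ and total estimated loss at least $T/2-|S|/8$. By Jensen's inequality and telescoping,

$$\sum_t\langle p^t,\tilde L^t\rangle\ge-\frac1\nu\ln\Big(\frac1N\sum_se^{-\nu\sum_t\tilde L^t(s)}\Big)\ge\frac T2-\frac{|S|}8 .$$

Throughout the middle phase of cycle $i$, the cumulative estimate of action $i$ is below every other by at least $n/2-n/8-n/8=n/4$. Hence $1-p_i^t\le Ne^{-\nu n/4}\le1/T$, and

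$$-\sum_t\langle p^t,X^t\rangle\ge\frac{MS-1}8 .$$

If $S\ge1$, the regret is therefore at least $((M-1)S-1)/8\ge MS/24$.

Since $E[S^2]=n$ and $E[S^4]\le3n^2$, symmetry and the Paley–Zygmund inequality give $\Pr[S\ge\sqrt n/2]\ge3/32$. Finally, $M\ge T/(6n)$. ∎

### B. Hidden Elimination

*Proof of Lemma 2:* Choose the schedule at random, with a uniform half of each group's living members dying in each phase. Condition on $\mathcal E$. Fix $g^*$, all $y_i$ and $z_s$, the schedules of the other groups, and the mechanism's coins.

Consider a round $t$ in a phase $i$ with $y_i$ high. Every living, unretired member of $g^*$ shows the estimates $1/2+y_i/8$ in this phase, whether or not it is dying. Given the history, such an action is therefore dying with probability $1/2$ if the mechanism is estimate-only.

An informed mechanism additionally learns the status of the fewer than $T$ actions it has played. The phase starts with $k\ge2r=4T$ living members. So each unplayed one is dying with conditional probability at least $(k/2-T)/k\ge1/4$.

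Let $V^t$ be the mass that $p^t$ puts on dying, dead or retired actions, and let $V$ be its average over $t\le mn$. Each $y_i$ is high with probability at least $1/2$, so $E[V\mid\mathcal E]\ge1/8$. As $V\le1$, this gives $\Pr[V\ge1/16\mid\mathcal E]\ge1/15$.

Some survivor in $g^*$ is never retired, since in the informed case there are $2T$ survivors. Its loss is always $1/2$. All losses are at least $1/2$, and those counted by $V^t$ are at least $1/2+\beta/8$. Because $mn\ge T/2$, with probability at least $16\epsilon/15$ we have

$$\mathbf{Regret}\ge\frac\beta8\cdot\frac{mn}{16}\ge\frac{\beta T}{256}.$$

By averaging, this holds for some fixed schedule. The lemma follows from $n\le T/m$ and $\ln(1/\delta)\ge\frac12\ln(G/\epsilon)$. ∎

### C. Predictable Signs

Write $g_{s,t}$ for the variable $g_t$ of action $s$, and let $\Gamma_s=\sum_tg_{s,t}$. Put

$$\theta=\min\Big\{\frac1{\ln T},\sqrt{\frac{\ln N}{4T}}\Big\},\qquad R=\frac{\theta T\ln T}{64}.$$

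Then $1/8\le\theta^2T\le(\ln N)/4$, and $R$ has the order claimed in Lemma 3.

**Claim 1.** *For $T$ above an absolute constant, $\Pr[\Gamma_s\ge R]\ge N^{-1/4}/288$.*

*Proof:* Let $\varphi(x)=2\Phi(x)-1$, where $\Phi$ is the standard normal distribution function. Then $Y_t=\varphi(\mu_t/\sigma_t)$, where

$$\mu_t=\sum_{u<t}K_{tu}W_u,\qquad\sigma_t^2=1-\sum_{u<t}K_{tu}^2\ge\tfrac12 .$$

The function $F(W)=\sum_tY_t$ is odd and nondecreasing in each coordinate. Let $h_t=\sum_{u<t}K_{tu}$ and $H=\theta\sum_th_t$. We have $(\ln t)/4\le h_t\le\ln T$ and $T!\ge T^{T/2}$. Thus $\theta h_t\le1$ and $H\ge\theta T\ln T/8$. Consider

$$\Delta=F(W+\theta\mathbf 1)-F(W-\theta\mathbf 1)=F(W+\theta\mathbf 1)+F(-W+\theta\mathbf 1).$$

Since $0\le\varphi'\le\sqrt{2/\pi}$, we have $0\le\Delta\le3H$. Moreover,

$$E\,\varphi\big((\mu_t+\theta h_t)/\sigma_t\big)=E\operatorname{sign}(Z_t+\theta h_t)=\varphi(\theta h_t)\ge\theta h_t/2 .$$

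So $E\Delta\ge H$, and hence $\Pr[\Delta\ge H/2]\ge1/6$. The vectors $W$ and $-W$ have the same law, which gives $\Pr[F(W+\theta\mathbf 1)\ge H/4]\ge1/12$.

The density of $W+\theta\mathbf 1$ relative to $W$ has second moment $e^{\theta^2T}$. By Cauchy–Schwarz,

$$\Pr[F(W)\ge H/4]\ge e^{-\theta^2T}/144 .$$

Hoeffding's inequality gives $\Pr[\sum_t\xi_t\ge H/8]\le\exp(-\theta^2T\ln^2T/8192)$. For large $T$ this is at most $e^{-\theta^2T}/288$. Therefore $\Gamma_s\ge H/8\ge R$ with probability at least $e^{-\theta^2T}/288$. ∎

**Claim 2.** *Let $\mathcal F_t$ be generated by the mechanism's coins and the variables $W_1,\dots,W_{t-1}$ of all actions. Let $w^t$ be nonnegative $\mathcal F_t$-measurable vectors with coordinate sums at most $1$. Then $\Gamma=\sum_{t,s}w_s^tg_{s,t}$ satisfies $E\Gamma=0$ and $E\Gamma^2\le CT\ln^2T$.*

*Proof:* We have $E[g_{s,t}\mid\mathcal F_t]=0$, so $E\Gamma=0$. Let $t<u$. Distinct actions are independent given $\mathcal F_u$, so their cross terms vanish. For a single action,

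$$E[g_tg_u\mid\mathcal F_u]=\operatorname{Cov}(\xi_t,\xi_u\mid\mathcal F_u).$$

Given $\mathcal F_u$, the pair $(Z_t,Z_u)$ is Gaussian, with covariance $-\sum_{v<u}K_{tv}K_{uv}$ and variances at least $1-\pi^2/48\ge1/2$.

Gebelein's inequality [4] states that square-integrable functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. The covariance of the signs is thus at most $2\sum_v|K_{tv}K_{uv}|$ in absolute value. Using $|g_{s,t}|\le2$ and $\sum_sw_s^tw_s^u\le1$, we obtain

$$E\Gamma^2\le4T+2\sum_v\Big(\sum_t|K_{tv}|\Big)^2\le CT\ln^2T.\qquad∎$$

*Proof of Lemma 3:* Call $s$ a *winner* if $\Gamma_s\ge R$. The number of winners is binomial with mean at least $N^{3/4}/288$. For $N$ above an absolute constant $N_0$, it exceeds $\sqrt N$ with probability at least $0.9$.

*Estimate-only, $N\ge N_0$.* The mechanism's total loss is $T/2-\Gamma/4$, with $w^t=p^t$ in Claim 2. If $N_0$ and $T_0$ are large enough, Chebyshev's inequality gives $\Gamma\le R/2$ with probability at least $0.9$. The regret is then at least $R/8$ with probability at least $0.8$.

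*Estimate-only, $N<N_0$.* Retire all but two actions, and let $w^t$ be the restriction of $p^t$ to those two. The regret is at least $D/4$, where $D=\max(\Gamma_1,\Gamma_2)-\Gamma$. Since $\Gamma_1$ and $\Gamma_2$ are independent and centered, Claim 1 gives

$$ED=\tfrac12E|\Gamma_1-\Gamma_2|\ge\tfrac12E|\Gamma_1|\ge c\sqrt T\ln T .$$

Claim 2 applies to each of $\Gamma_1,\Gamma_2,\Gamma$, so $ED^2\le CT\ln^2T$. By Cauchy–Schwarz, $\Pr[D\ge ED/2]\ge(ED)^2/(4ED^2)\ge c$. This suffices because $N$ is bounded.

*Informed, $N\ge4T^2$.* Take $T_0\ge N_0$. Fix actions $s_1,\dots,s_t$ with $s_t$ different from its predecessors. The event that the mechanism plays this sequence is determined by its coins, the data of the other actions, and the variables $W_1,\dots,W_{t-1}$ of action $s_t$. The earlier realized losses are determined by the same data.

A newly played action therefore has conditional expected loss $1/2$, and a previously played one has loss $3/4$. By Azuma's inequality, $\sum_tL^t(s^t)\ge T/2-3\sqrt T$ except with probability $e^{-9/2}$.

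Conditionally on the instance's randomness, the terms $L^t(s^t)-\langle p^t,L^t\rangle$ are martingale differences. Their sum is at most $3\sqrt T$ except with probability $e^{-9/2}$.

With probability at least $0.9$ there are more than $T$ winners, so one is never played. With probability at least $0.8$, the regret is thus at least $R/4-6\sqrt T$, which is at least $R/8$ for large $T_0$. ∎

### D. Rollback Bounds

*Proof of Lemma 4:* Let $\Psi(q)=-\ln q(s)$, and let $\tilde R$ be the left side of the lemma. Let $S_{-1}$ be the total change of $\Psi$ over all multiplicative updates. By Hoeffding's lemma,

$$S_{-1}=\sum_t\Big(\eta\tilde L^t(s)+\ln\langle q^t,e^{-\eta\tilde L^t}\rangle\Big)\le-\eta\tilde R+\frac{\eta^2T}4.\tag{4}$$

For a block $I$ of level $j<J$, let $b_I$ and $c_I$ be the distributions just before and just after its rollback. Thus $c_I=b_I^{1-\alpha_j}a_I^{\alpha_j}/\zeta_I$ for a normalizer $\zeta_I$. Taking logarithms and averaging under $c_I$ gives

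$$-\ln\zeta_I=(1-\alpha_j)\mathrm{KL}(c_I\|b_I)+\alpha_j\mathrm{KL}(c_I\|a_I)\ge\alpha_j\|\sqrt{c_I}-\sqrt{a_I}\|_2^2 .$$

If $I$ is a left half with right sibling $I'$, then $d_I=0$ and $d_{I'}=\sqrt{c_I}-\sqrt{a_I}$. Summing over level $j$, we get $\sum_I\ln\zeta_I\le-\alpha_jD_j$.

Let $S_j=\sum_I(\Psi(c_I)-\Psi(a_I))$, again summed over level $j$. By the definition of $c_I$,

$$\Psi(c_I)-\Psi(a_I)=(1-\alpha_j)\big(\Psi(b_I)-\Psi(a_I)\big)+\ln\zeta_I .$$

The terms $\Psi(b_I)-\Psi(a_I)$ sum to $S_{j-1}$. This is immediate for $j=0$. For $j\ge1$, the halves $I_1,I_2$ of $I$ satisfy $a_I=a_{I_1}$, $c_{I_1}=a_{I_2}$ and $c_{I_2}=b_I$. Consequently,

$$S_j\le(1-\alpha_j)S_{j-1}-\alpha_jD_j .$$

No rollback occurs at level $J$, so $S_{J-1}$ telescopes to the total change of $\Psi$, which is at least $-\ln N$. Let $\Pi=\prod_{j<J}(1-\alpha_j)$. Since $\sum_j\alpha_j\le1/2$, we have $\Pi\ge1/2$. Unrolling the recursion gives

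$$-\ln N\le\Pi\Big(S_{-1}-\sum_{j<J}\alpha_jD_j\Big).$$

Together with (4), this yields $\eta\tilde R+\sum_{j<J}\alpha_jD_j\le2\ln N+\eta^2T/4$. Divide by $\eta=1/(2\lambda)$. ∎

*Proof of Lemma 5:* The errors of action $s$ are independent, centered and in $[-1,1]$, so $Ee^{xX_s(I)}\le e^{x^2|I|/2}$ for all real $x$. With $z$ an independent standard Gaussian,

$$Ee^{X_s(I)^2/(4|I|)}=Ee^{zX_s(I)/\sqrt{2|I|}}\le Ee^{z^2/4}=\sqrt2 .$$

The sum in (3) has $\ell=2^{k-j}$ independent terms, and $A_{jk}^2=4\cdot2^j(\ell+\Lambda)$. By Markov's inequality, (3) fails with probability at most $2^{\ell/2}e^{-\ell-\Lambda}\le e^{-\Lambda}$.

There are $N$ actions, at most $4T$ blocks, and at most $T$ levels. A union bound gives failure probability at most $4NT^2e^{-\Lambda}=\epsilon/2$. ∎

*Proof of Lemma 6:* Squaring (2) gives

$$\sum_t\langle q^t,X^t\rangle=\sum_s\sum_{I,B}d_I(s)\,d_B(s)\,X_s(I\cap B),$$

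where $(I,B)$ ranges over ordered pairs of intersecting blocks. Such blocks are nested. Fix levels $j\le k$ for $I$ and $B$. By (3) and two applications of Cauchy–Schwarz, their contribution has absolute value at most

$$A_{jk}\sum_{s,B}|d_B(s)|\Big(\sum_{I\subseteq B}d_I(s)^2\Big)^{1/2}\le A_{jk}\sqrt{D_jD_k}\le A_{jk}\frac{D_j+D_k}2 .$$

The case $j>k$ is symmetric. Summing over all $j,k$ gives $\sum_j\lambda_jD_j$. ∎

### E. Main Theorems

*Proof of Theorem 1(a):* First suppose that all actions are available and the errors are regular. Taking $j=k=J$ in (3) gives $|\sum_tX_s^t|\le A_{JJ}D_J\le\lambda D_J$. Combine this with Lemmas 4 and 6. The movement terms below level $J$ cancel, leaving

$$\sum_t\big(\langle q^t,L^t\rangle-L^t(s)\big)\le4\lambda\ln N+\frac T{8\lambda}+6\lambda\log_2N.\tag{5}$$

To estimate $\lambda$, note that

$$\sum_{j,k}2^{\max(j,k)/2}\le C(J+1)2^{J/2},\qquad\sum_{j,k}2^{\min(j,k)/2}\le2\sum_j(J-j+1)2^{j/2}\le C2^{J/2}.$$

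So $2^{J/2}\le\lambda\le C2^{J/2}(J+1+\sqrt\Lambda)$. Since $2^J=\Theta(T/\ln N)$, the right side of (5) is at most $C\sqrt{T\ln N}(\ln T+\sqrt{\ln(N/\epsilon)})$.

For general availability, let $\bar L^t(s)$ equal $L^t(s)$ if $s$ is available and $L^t(s^t)$ otherwise. The completed estimates have errors $I_s(t)X_s^t$ relative to $\bar L^t$. These errors are accurate and independent, so by Lemma 5, inequality (5) holds for $\bar L$ and all $s$ with probability at least $1-\epsilon/2$.

Put $e_t=L^t(s^t)-\langle p^t,L^t\rangle$. Direct substitution gives

$$I_s(t)\big(\langle p^t,L^t\rangle-L^t(s)\big)=\langle q^t,\bar L^t\rangle-\bar L^t(s)+\big(q^t(\mathsf{AWAKE}^t)-I_s(t)\big)e_t .$$

The last terms are martingale differences in $[-1,1]$, because $s^t$ is drawn with fresh coins after $L^t$ is fixed. By Azuma's inequality, their sums are at most $\sqrt{2T\ln(2N/\epsilon)}$ for all $s$, with probability at least $1-\epsilon/2$. As the regret never exceeds $T$, part (a) follows. ∎

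*Proof of Theorems 2 and 1(b):* Let $k=\lfloor\log_2(N/r)\rfloor$. In the informed case, $N\ge4T^2$ gives $N/r\ge\sqrt N$. In both cases, $k\ge1$ and $k\ge c\ln N$.

For Theorem 2, apply Lemma 2 with $G=1$ and $m=\min\{T,k\}$. If $m=T$, the bound is $T/512$, and otherwise $m\ge c\ln N$. With one group, the losses are determined by the fixed schedule and, in the informed case, by the defender's earlier actions.

For Theorem 1(b), apply Lemma 2 with $G=2^{\lfloor k/2\rfloor}$ and $m=\min\{T,\lceil k/2\rceil\}$. Here $\ln(G/\epsilon)\ge c\ln(N/\epsilon)$, so we obtain the lower bound

$$c\min\big\{T,\sqrt{T\ln N\ln(N/\epsilon)}\big\}.$$

For $T\le T_0$, this is already at least $c\rho$. For $T>T_0$, Lemma 3 also gives $c\min\{T,\sqrt{T\ln N}\ln T\}$, and the larger of the two bounds is at least $c\rho$. Choose $\epsilon_0\le1/256$ smaller than the probability in Lemma 3. ∎

*Proof of Theorem 3:* Let $\nu=\ln(1/\gamma)$. The prescribed parameter has $\nu=\Theta(\sqrt{\ln T/T})$. Lemma 1 then applies with $n=\Theta(\sqrt{T\ln T})$ and gives the first bound.

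For general $\gamma$, if $\nu\ge T^{-2/3}\ln T$, Lemma 1 applies with $n\le9T^{2/3}$ and gives regret at least $cT^{2/3}$.

Otherwise, use exact estimates, with loss $0$ for one action and loss $1$ for all the others. RMA gives the good action probability $e^{\nu(t-1)}/(e^{\nu(t-1)}+T-1)$ in round $t$. This is at most $1/2$ for at least $T^{2/3}/2$ rounds, so the regret is at least $T^{2/3}/4$. ∎
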